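# A Short Proof of Linear Convergence for Block Belief Propagation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Block belief propagation learning (BBPL) trains a Markov random field while refreshing only one block of beliefs per gradient step. Lu, Liu, and Huang showed that it converges linearly when each block update contracts the inference error. In this paper, we give a shorter proof of their theorem, with the same Lyapunov function and the same step sizes. We read each update as an implicit gradient step whose error is exactly the quantity that the block update contracts. The theorem then follows from one inner product and the triangle inequality, without any result about gradient descent. We also show that the global strong convexity in the theorem's statement fails for the convex belief propagation objective, and we prove that the convergence guarantee holds without it.

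## 1 Introduction

Markov random fields (MRFs) are commonly trained by gradient descent on a variational likelihood. Every gradient requires inference on the whole network, which is costly when the network is large. BBPL (Lu, Liu, and Huang 2019) avoids this cost by updating one block of beliefs and reusing the others. Its gradients are therefore stale, and its analysis must control the parameter error and the inference error together. The main theorem of Lu, Liu, and Huang says that a weighted sum of the two errors contracts at every iteration.

In this paper, we prove that theorem by comparing the stale gradient with the true gradient at the *end* of the step instead of at its start. The difference is the error from which the next block update begins. This one residual controls both terms of the weighted sum.

### Related Work

The closest work is the original proof, which adapts the "ghost" technique of Du and Hu (2019). It introduces an auxiliary exact gradient step and imports the contraction theorem for gradient descent (Bubeck 2015, Theorem 3.12), which rests on co-coercivity of the gradient. Five lemmas lead to two coupled recursions, and a quadratic inequality in the Lyapunov weight completes the argument. We keep one elementary estimate from these two papers and prove it again in our Step 2.

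The same recursion appears in compressed optimization, where single-node EF21 with a deterministic compressor satisfies the contraction assumed for BBPL. Richtárik, Sokolov, and Fatkhullin (2021) prove its linear convergence using function values and squared errors. Berg Thomsen, Taylor, and Dieuleveut (2025; 2026) obtain tight rates with quadratic Lyapunov functions. These analyses allow larger steps on ill-conditioned problems, but they concern other Lyapunov functions and do not state the inequality proved here.

Finally, our Step 1 is the classical estimate for a proximal point step under strong monotonicity (Rockafellar 1976). Treating an explicit method as a proximal method with error is also a known idea, which Mokhtari, Ozdaglar, and Pattathil (2020) apply to extra-gradient and optimistic methods. We add the observation that, for BBPL, this error is already the subject of the inference assumption.

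### Contributions

Our proof needs no auxiliary iterate, no contraction theorem for gradient descent, no co-coercivity, and no quadratic inequality. It uses curvature at only one point per iteration. As a separate result, we use this locality to remove the strong convexity premise, which the MRF objective does not satisfy.

## 2 Background

This section fixes our notation. All norms are Euclidean, and a function is *$\eta$-smooth* if its gradient is $\eta$-Lipschitz.

### Convex Belief Propagation for MRFs

Consider a pairwise MRF on a graph $(V,E)$, in which each variable has finitely many states, and at least two. A belief vector $\tau\in\mathbb R^d$ consists of a table $\tau_u$ for each vertex and a table $\tau_{uv}$ for each edge. The local marginal polytope $\mathbb L$ contains the nonnegative, normalized belief vectors whose edge tables marginalize to their vertex tables. Convex belief propagation (BP) replaces the log partition function by

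$$
B(\theta)=\max_{\tau\in\mathbb L}\{\langle\theta,\tau\rangle-B^*(\tau)\},\qquad
B^*(\tau)=-\sum_{u\in V}\rho_uH(\tau_u)-\sum_{(u,v)\in E}\rho_{uv}H(\tau_{uv}). \tag{1}
$$

Here $H$ is the entropy, and the counting numbers $\rho$ are chosen to make $B^*$ $\mu$-strongly convex on $\mathbb L$ for some $\mu>0$. The maximizer is unique and equals $\nabla B(\theta)$.

### Learning Parameters of MRFs

Let $\bar w\in\mathbb L$ be the average of the indicator vectors of the training examples. Learning minimizes

$$
L(\theta)=B(\theta)-\langle\theta,\bar w\rangle. \tag{2}
$$

As in the original analysis, we assume that a minimizer $\theta^*$ exists. We write $\tau_t^*=\nabla B(\theta_t)$ for the result of full inference at $\theta_t$, so that $\nabla L(\theta_t)=\tau_t^*-\bar w$.

## 3 Block Belief Propagation Learning

We now recall the method and state its guarantees.

### Algorithm Description

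BBPL maintains approximate beliefs $\tau_t$ and updates the parameters by

$$
\theta_{t+1}=\theta_t-\alpha_t(\tau_t-\bar w). \tag{3}
$$

It then obtains $\tau_{t+1}$ from $\tau_t$ by running convex BP on one block with parameters $\theta_{t+1}$.

### Convergence Analysis

The block update enters the analysis only through the following assumption of Lu, Liu, and Huang.

**Assumption 1.** *There is a constant $c\in(0,1)$ such that each iteration satisfies*

$$
\|\tau_{t+1}-\tau_{t+1}^*\|\le(1-c)\|\tau_t-\tau_{t+1}^*\|.
$$

Their theorem begins by asserting that $L$ is strongly convex and smooth. We take this as a hypothesis and allow $B$ to be any differentiable function. The next subsection treats the particular $B$ of Equation 1.

**Theorem 1** (Lu, Liu, and Huang 2019). *Let $L$ be $\beta$-strongly convex and $\eta$-smooth, and let the iterates satisfy Equation 3 and Assumption 1. Set*

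$$
P_t=\|\theta_t-\theta^*\|+\gamma\|\tau_t-\tau_t^*\|,\qquad \gamma=\frac{\beta}{2(1-c)\eta^2}.
$$

*If*

$$
0<\alpha_t\le\min\left\{\frac{c\beta}{2\eta^2+\eta\beta+\beta^2},\ \frac{2}{\eta+\beta}\right\}, \tag{4}
$$

*then*

$$
P_{t+1}\le(1-\delta_t)P_t,\qquad\text{where }\ \delta_t=\tfrac12(1-c)\alpha_t\beta\in(0,1). \tag{5}
$$

*Hence $P_t\to0$ and $\theta_t\to\theta^*$ linearly when the step size is constant or, more generally, bounded away from zero.*

*Proof sketch.* Let $r=\|\tau_t-\tau_{t+1}^*\|$. An inner product bounds the new parameter error in terms of $r$, and Assumption 1 does the same for the new inference error. We add the two bounds and estimate $r$ by smoothness. Appendix A gives the full proof. $\square$

The original statement leaves the lower bound on the step sizes implicit. Some such condition is necessary: for $L(\theta)=\theta^2/2$ with exact inference, $\theta_t=\theta_0\prod_{k<t}(1-\alpha_k)$, which need not tend to zero.

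The original statement asks only for $0<\delta<1$, but its proof gives $\delta=\alpha_t\beta/2$, without our factor $1-c$. Changing one weight in our argument recovers that rate, with the identical bound on the parameter error (Appendix B).

**Corollary 1.** *Under the conditions of Theorem 1,*

$$
\max\{\|\theta_t-\theta^*\|,\ (1-c)P_t\}\le P_0\prod_{k<t}\left(1-\tfrac12\alpha_k\beta\right).
$$

### Generalization to the Convex BP Objective

When $B$ is given by Equation 1, $L$ is smooth but not strongly convex, contrary to Lemma 1 of Lu, Liu, and Huang. Adding a constant to all entries of one table $\theta_u$ leaves $L$ unchanged. Removing such flat directions does not suffice, because $\nabla L$ takes values in the bounded set $\mathbb L-\bar w$, whereas a strongly convex function on a nonzero vector space has an unbounded gradient. That assertion therefore cannot be proved. The convergence guarantee nevertheless holds.

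**Theorem 2.** *Let $L$ be given by Equations 1 and 2, with a nonempty set $\Theta^*$ of minimizers. Then $L$ is $\eta$-smooth for $\eta=1/\mu$. For each $c\in(0,1)$ and each starting point $(\theta_0,\tau_0)$, there is a $\beta\in(0,\eta]$ such that every run of BBPL obeying Assumption 1 and Equation 4 satisfies Equation 5, with $\operatorname{dist}(\theta_t,\Theta^*)$ in place of $\|\theta_t-\theta^*\|$. If $\inf_t\alpha_t>0$, then $\theta_t$ converges linearly to a minimizer.*

*Proof sketch.* The one curvature inequality that we use holds within any bounded distance of $\Theta^*$, and the decrease of $P_t$ keeps the iterates within such a distance. Appendix C gives the full proof. $\square$

## 4 Conclusion

We proved the linear convergence of BBPL by measuring its gradient error at the new parameters, where the inference assumption applies directly. The same argument covers the convex BP objective despite its lack of strong convexity. Like the original result, ours is conditional on Assumption 1. Determining which networks and block schedules satisfy that assumption is a natural next step.

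## References

Berg Thomsen, D.; Taylor, A.; and Dieuleveut, A. 2025. Tight analyses of first-order methods with error feedback. arXiv:2506.05271.

Berg Thomsen, D.; Taylor, A.; and Dieuleveut, A. 2026. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.

Bubeck, S. 2015. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning* 8:231–357.

Du, S. S., and Hu, W. 2019. Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity. In *AISTATS*. arXiv:1802.01504.

Kakade, S.; Shalev-Shwartz, S.; and Tewari, A. 2009. On the duality of strong convexity and strong smoothness: Learning applications and matrix regularization. Technical report.

Lu, Y.; Liu, Z.; and Huang, B. 2019. Block belief propagation for parameter learning in Markov random fields. In *AAAI*. arXiv:1811.04064.

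Mokhtari, A.; Ozdaglar, A.; and Pattathil, S. 2020. A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: Proximal point approach. In *AISTATS*. arXiv:1901.08511.

Richtárik, P.; Sokolov, I.; and Fatkhullin, I. 2021. EF21: A new, simpler, theoretically better, and practically faster error feedback. In *NeurIPS*. arXiv:2106.05203.

Rockafellar, R. T. 1976. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization* 14:877–898.

Wainwright, M. J., and Jordan, M. I. 2008. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning* 1:1–305.

Zhang, H., and Yin, W. 2013. Gradient methods for convex minimization: Better rates under weaker conditions. arXiv:1303.4645.

## A Proof of Theorem 1

Fix $t$, write $\alpha=\alpha_t$, and let

$$
a_t=\|\theta_t-\theta^*\|,\qquad b_t=\|\tau_t-\tau_t^*\|,\qquad r=\|\tau_t-\tau_{t+1}^*\|.
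$$

Put $\kappa=(1-c)\gamma=\beta/(2\eta^2)$ and $s=c-\alpha\eta$. The first bound in Equation 4 rearranges to

$$
\alpha+\kappa\alpha\beta\le\kappa s. \tag{6}
$$

In particular, $0<s<1$. Since $\beta\le\eta$, we also have

$$
(1-c)(1+\alpha\beta)\le(1-c)(1+\alpha\eta)\le1-s. \tag{7}
$$

### Step 1: Bounding the New Parameter Error

Equation 3 can be written as

$$
\theta_{t+1}-\theta^*+\alpha\nabla L(\theta_{t+1})=\theta_t-\theta^*+\alpha(\tau_{t+1}^*-\tau_t).
$$

Take the inner product with $\theta_{t+1}-\theta^*$. The left side gives at least $(1+\alpha\beta)a_{t+1}^2$, by strong convexity and $\nabla L(\theta^*)=0$. The right side gives at most $(a_t+\alpha r)a_{t+1}$, by Cauchy–Schwarz. Thus

$$
(1+\alpha\beta)a_{t+1}\le a_t+\alpha r. \tag{8}
$$

### Step 2: Bounding the Residual

The triangle inequality and smoothness give $\|\tau_t-\bar w\|\le b_t+\eta a_t$ and $r\le b_t+\eta\alpha\|\tau_t-\bar w\|$. Hence

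$$
\kappa r\le\tfrac12\alpha\beta\,a_t+(1+\alpha\eta)\kappa b_t. \tag{9}
$$

### Step 3: Proving the Contraction

Assumption 1 says that $\gamma b_{t+1}\le\kappa r$. Therefore

$$
\begin{aligned}
(1+\alpha\beta)P_{t+1}
&\le a_t+(\alpha+\kappa+\kappa\alpha\beta)\,r &&\text{by (8)}\\
&\le a_t+(1+s)\,\kappa r &&\text{by (6)}\\
&\le\left(1+\tfrac12(1+s)\alpha\beta\right)a_t+(1-s^2)\,\gamma b_t &&\text{by (9) and (7)}\\
&\le\left(1+\alpha\beta-\tfrac12(1-s)\alpha\beta\right)P_t.
\end{aligned}
$$

Dividing by $1+\alpha\beta$ and using Equation 7 gives Equation 5. We have $0<\delta_t<1$ because $0<\alpha\beta\le\alpha\eta<c$. Iterating gives $a_t\le P_t\le(1-\inf_k\delta_k)^tP_0$. $\square$

## B Proof of Corollary 1

Repeat Step 3 for $Q_t=a_t+\kappa b_t$, now using $\kappa b_{t+1}\le(1-c)\kappa r$. Since $1-c+s=1-\alpha\eta>0$, Equations 8, 6, and 9 give

$$
(1+\alpha\beta)Q_{t+1}\le a_t+(1-\alpha\eta)\kappa r\le\left(1+\tfrac12(1-\alpha\eta)\alpha\beta\right)Q_t.
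$$

As $\beta\le\eta$, the last factor is at most $(1+\alpha\beta)(1-\frac12\alpha\beta)$. Thus $Q_{t+1}\le(1-\frac12\alpha\beta)Q_t$. The corollary follows because $Q_0\le P_0$ and $\max\{a_t,(1-c)P_t\}\le Q_t$. $\square$

## C Proof of Theorem 2

We need three facts about the convex BP objective, none of which is used in Appendix A. Lemmas 1 and 3 follow the standard duality between strong convexity and smoothness (Kakade, Shalev-Shwartz, and Tewari 2009), with Lemma 3 giving a local form of the restricted secant inequality (Zhang and Yin 2013). Lemma 2 is the analogue of a familiar property of exponential families (Wainwright and Jordan 2008).

Let $S$ be the linear span of $\mathbb L-\bar w$, so that $\mathbb L=(\bar w+S)\cap\mathbb R^d_+$. The identity

$$
L(\theta)=\max_{\tau\in\mathbb L}\{\langle\theta,\tau-\bar w\rangle-B^*(\tau)\} \tag{10}
$$

shows that $L$ is convex and invariant under translation by $S^\perp$. Fix $\theta^*\in\Theta^*$.

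**Lemma 1.** *The maximizer in Equation 1 is $\nabla B(\theta)$, and $L$ is $(1/\mu)$-smooth.*

*Proof.* Let $\tau$ and $\tau'$ be the maximizers for $\theta$ and $\theta'$. Strong convexity of $B^*$ gives

$$
\langle\theta,\tau-\tau'\rangle\ge B^*(\tau)-B^*(\tau')+\tfrac\mu2\|\tau-\tau'\|^2.
$$

Adding the symmetric inequality and applying Cauchy–Schwarz yields $\mu\|\tau-\tau'\|\le\|\theta-\theta'\|$. The maximizer is a subgradient of $B$ that depends continuously on $\theta$, so it is the gradient. $\square$

In particular, $\bar w$ is the maximizer for $\theta^*$, and $L(\theta^*)=-B^*(\bar w)$.

**Lemma 2.** *Every entry of $\bar w$ is positive.*

*Proof.* Starting from uniform beliefs, vary one edge table while keeping its marginals fixed. Strong convexity of $B^*$ forces $\rho_{uv}>0$. Next, take the marginals of a product distribution and vary only the factor $\tau_u$. On this affine family, $B^*$ equals $-\sigma_uH(\tau_u)$ plus a constant, where $\sigma_u=\rho_u+\sum_{v\sim u}\rho_{uv}$. Hence $\sigma_u>0$.

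Suppose that $Z=\{i:\bar w_i=0\}$ is nonempty, and let $\rho_i$ be the counting number of the table containing entry $i$. We claim that some assignment has an indicator vector $y$ with $C=\sum_{i\in Z}\rho_iy_i>0$. If $\bar w_u(x_u)=0$ for a vertex $u$ and a state $x_u$, take a training example and reset variable $u$ to $x_u$, which gives $C=\sigma_u$. Otherwise $Z$ contains only edge entries, and any assignment that uses one of them works.

As $h\downarrow0$,

$$
B^*(\bar w+h(y-\bar w))=B^*(\bar w)+Ch\log h+O(h).
$$

Moving slightly from $\bar w$ toward $y$ therefore increases $\langle\theta^*,\tau\rangle-B^*(\tau)$, a contradiction. $\square$

**Lemma 3.** *For every $R>0$ there is a $\beta\in(0,\eta]$ such that*

$$
\langle\nabla L(\theta^*+\xi),\xi\rangle\ge\beta\|\xi\|^2\qquad\text{for all }\xi\in S\text{ with }\|\xi\|\le R.
$$

*Proof.* By Lemma 2, $\bar w+z\in\mathbb L$ for all small $z\in S$. The function $z\mapsto B^*(\bar w+z)-\langle\theta^*,z\rangle$ on $S$ is twice continuously differentiable near $0$ and has its minimum there. So there are $\varepsilon,M>0$ such that every $z\in S$ with $\|z\|\le\varepsilon$ satisfies $\bar w+z\in\mathbb L$ and

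$$
B^*(\bar w+z)-\langle\theta^*,z\rangle\le B^*(\bar w)+M\|z\|^2.
$$

Set $\beta=\min\{\eta,\,1/(4M),\,\varepsilon/(2R)\}$. Convexity of $L$, followed by the choice $\tau=\bar w+2\beta\xi$ in Equation 10, gives

$$
\langle\nabla L(\theta^*+\xi),\xi\rangle\ge L(\theta^*+\xi)-L(\theta^*)\ge(2\beta-4M\beta^2)\|\xi\|^2\ge\beta\|\xi\|^2.\qquad\square
$$

### Applying the Proof of Theorem 1

Lemma 3 implies that $\Theta^*=\theta^*+S^\perp$. Let $\xi_t$ be the orthogonal projection of $\theta_t-\theta^*$ onto $S$, and redefine $a_t=\|\xi_t\|=\operatorname{dist}(\theta_t,\Theta^*)$. By invariance, $\nabla L(\theta_t)=\nabla L(\theta^*+\xi_t)$, so Step 2 holds unchanged.

Take $\beta$ from Lemma 3 with

$$
R=1+2a_0+\frac{b_0}{(1-c)\eta}.
$$

Since $\beta\le\eta$, we have $2P_0\le R$. Suppose inductively that $P_t\le P_0$. Equation 6 gives $\alpha_t\le\gamma$ and $\alpha_t\eta\le1$, so

$$
\|\theta_{t+1}-\theta_t\|\le\alpha_t(b_t+\eta a_t)\le P_t. \tag{11}
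$$

Thus $a_{t+1}\le2P_t\le R$, and Lemma 3 applies to $\xi_{t+1}$. Taking the inner product in Step 1 with $\xi_{t+1}$ gives Equation 8. Step 3 then gives Equation 5, which also completes the induction.

If $\inf_t\alpha_t>0$, then $P_t$ decays geometrically. By Equation 11, $\theta_t$ converges linearly, and its limit lies in $\Theta^*$ because $a_t\to0$. $\square$
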